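# Convergence in Norm of Nonsymmetric Algebraic Multigrid by Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonsymmetric algebraic multigrid (AMG), coarse-grid correction is an oblique projection and may enlarge the error. Manteuffel and Southworth showed that the W-cycle, with enough Richardson relaxation on the normal equations, still converges in the $\sqrt{A^*A}$-norm. They assume that interpolation and restriction are well conditioned, have fractional approximation properties of orders $\beta\ge1$ and $\gamma>0$, and satisfy smallness and angle conditions at a cutoff in the singular values. The relaxation count depends on the norm of the correction, which they bound when $\gamma\ge1/2$.

We give a short, self-contained proof of this theorem that uses no special bases and no block-matrix estimates. One duality inequality, applied twice, bounds the correction, and the comparison of norms between levels follows from that bound. The hypotheses are slightly weaker and the relaxation count is the same. The convergence factor is the one in their derivation. Their printed statement contains an additional factor, which we show cannot be kept.

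## 1. Introduction

Let $A\in\mathbb C^{n\times n}$ be nonsingular. AMG for $Ax=b$ alternates relaxation with a correction computed from the smaller matrix $A_c=R^*AP$, where $P$ is interpolation and $R$ is restriction. When $A$ is Hermitian positive definite (HPD) and $R=P$, the correction is orthogonal in the energy inner product, and the coarse level inherits that inner product. Both properties are lost for general $A$. A multilevel analysis must therefore bound an oblique projection and compare the norms used on neighboring levels.

Brezina, Manteuffel, McCormick, Ruge, and Sanders [2] introduced the $\sqrt{A^*A}$-norm for this purpose. They proved two-grid convergence assuming a strong approximation property and a bounded correction. Manteuffel and Southworth [5] found conditions on $R$ and $P$ that bound the correction, and they proved W-cycle convergence. Their proof constructs bases adapted to the singular vectors of $A$, controls the changes of basis, and applies an optimized inequality for $2\times2$ block matrices to five different operators. Later work treats corrections that are orthogonal in a chosen inner product [6, 8], or two-grid methods for nonsymmetric positive definite matrices [11]. We are not aware of another proof of the theorem of [5].

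The proof given here works with vectors *orthogonal* to the coarse spaces. An approximation property says that such a vector has only a small component along the singular vectors with small singular values. Applying this fact to the error and to one test vector bounds the correction. No second argument of this kind is needed to compare levels, because boundedness of the correction in the residual norm already gives the comparison.

The setting, the form of the hypotheses, and the plan of passing through an equivalence of inner products come from [2, 5]. The duality and absorption step is modeled on the Aubin–Nitsche argument as used by Schatz [7]. Projection norms are used in Petrov–Galerkin estimates in [10]. The W-cycle induction and relaxation on the normal equations are classical [1, 4]. What is new is the use of duality in place of the basis construction, and the derivation of the equivalence from a projection bound.

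Section 2 bounds the correction. Section 3 compares levels and proves W-cycle convergence (Theorem 8 and Corollary 9). Section 4 gives two examples concerning the statement in [5], and Section 5 summarizes the comparison.

## 2. Two-grid convergence

### 2.1. Background, definitions, and assumptions

Let $A=U\Sigma V^*$, scaled so that $0<\sigma_1\le\dots\le\sigma_n=1$. Set
$$Q=VU^*,\qquad H=QA=(A^*A)^{1/2}.$$
Unlabeled norms, distances, and orthogonal complements are Euclidean. A subscript $B$ refers to the inner product $\langle Bx,y\rangle$. Note that
$$\|Av\|=\|Hv\|\le\|v\|_H\le\|v\|.$$

Let $P,R\in\mathbb C^{n\times n_c}$ have full column rank, with $0<n_c<n$, and put
$$X=\operatorname{range}(P),\qquad Y=\operatorname{range}(QR).$$
Since $R^*A=(QR)^*H$, the null space of $R^*A$ is $Y^{\perp_H}$. If $A_c=R^*AP$ is nonsingular, then
$$\Pi=PA_c^{-1}R^*A$$
is the projection onto $X$ along $Y^{\perp_H}$. Coarse-grid correction multiplies the error by $I-\Pi$.

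**Definition 1** (Fractional approximation property [5]). A subspace $S$ satisfies FAP$(\beta,\eta)$ with constant $K$ if
$$\operatorname{dist}_{H^\eta}(v,S)^2\le K\|H^\beta v\|^2\qquad\text{for all }v.$$

For $S=X$, this is the FAP of $P$ with respect to $QA$. For $S=Y$, it is the FAP of $R$ with respect to $AQ=Q^*HQ$. FAP$(\beta,0)$ implies FAP$(\beta,1)$ with the same constant.

For nonzero subspaces $S$ and $T$, write
$$\sin_B(S,T)=\min_{0\ne x\in S}\frac{\operatorname{dist}_B(x,T)}{\|x\|_B}.$$
We use two standard facts; see [9] for the first and [3] for the second.

**Lemma 2.**

1. $\sin_B(S,T)=\sin_B(T,S)$. Consequently, $\|\Pi\|_B=\|I-\Pi\|_B$ for every projection $\Pi\ne0,I$.
2. If $B_1,B_2$ are HPD and $\|B_1y\|\le c\|B_2y\|$ for all $y$, then $\langle B_1y,y\rangle\le c\langle B_2y,y\rangle$ for all $y$.

*Proof.* Both squared sines equal $1-\max|\langle x,z\rangle_B|^2$, where the maximum is over $B$-unit vectors $x\in S$, $z\in T$. The norm of the projection onto $S$ along $T$ is $1/\sin_B(S,T)$, which proves the first part. For the second, the maximum $\lambda$ of $\langle B_1y,y\rangle/\langle B_2y,y\rangle$ satisfies $B_1y=\lambda B_2y$ for some $y\neq0$. Hence $\lambda\le c$. ∎

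Fix $1\le k\le n_c$, and let $\mathcal L$ be the span of the first $k$ columns of $V$. Every vector splits as
$$v=v_1+v_2,\qquad v_1\in\mathcal L,\quad v_2\in\mathcal L^\perp.$$
This splitting is orthogonal and commutes with all powers of $H$. Define
$$X_2=X\cap\mathcal L^\perp,\qquad Y_2=Y\cap\mathcal L^\perp,\qquad s_1=\sin_H\big(X_2,\,Y_2^{\perp_H}\big),$$
with $s_1=1$ if $X_2=\{0\}$. Thus $s_1$ is the least length of the $H$-orthogonal projection onto $Y_2$ of an $H$-unit vector of $X_2$.

**Assumption 3.** $X$ satisfies FAP$(\beta,0)$ with constant $K_P$, and $Y$ satisfies FAP$(\gamma,0)$ with constant $K_R$, where $\beta\ge1/2$, $\gamma>0$, and $\beta+\gamma>1$. For some $k$ as above:

1. $\delta_P:=\sigma_k^\beta K_P^{1/2}<1$ and $\delta_R:=\sigma_k^\gamma K_R^{1/2}<1$. We write $\widehat K_P=K_P/(1-\delta_P^2)$ and $\widehat K_R=K_R/(1-\delta_R^2)$.
2. $\Delta:=s_1-\delta_{PR}^2>0$, where $\delta_{PR}^2:=\sigma_k^{\beta+\gamma-1}(\widehat K_P\widehat K_R)^{1/2}$.

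### 2.2. Passing to orthogonal complements

**Lemma 4** (Dual form of the FAP). Under Assumption 3,
$$\|H^{-\beta}w_1\|^2\le\widehat K_P\|w_2\|^2\quad\text{for }w\perp X,\qquad
\|H^{-\gamma}w_1\|^2\le\widehat K_R\|w_2\|^2\quad\text{for }w\perp Y.$$

*Proof.* Let $w\perp X$ and $v=H^{-2\beta}w_1$. Then
$$\|H^{-\beta}w_1\|^2=\langle v,w\rangle\le\operatorname{dist}(v,X)\,\|w\|\le K_P^{1/2}\|H^{-\beta}w_1\|\,\|w\|.$$
Therefore
$$\|H^{-\beta}w_1\|^2\le K_P\|w_1\|^2+K_P\|w_2\|^2\le\delta_P^2\|H^{-\beta}w_1\|^2+K_P\|w_2\|^2,$$
and the first inequality follows. The proof for $Y$ is the same. ∎

**Remark 5.** The hypotheses of [5] imply Assumption 3. Lemma 4 gives $X^\perp\cap\mathcal L=\{0\}$, so $\dim X_2=n_c-k$, and likewise $\dim Y_2=n_c-k$. These spaces are the ranges of $W_2$ and $QZ_2$ in [5, Lemma 10], and $s_1$ is the cosine of their largest $H$-angle, as it is there. That paper requires $\delta_P^2,\delta_R^2,\delta_{PR}^2<1/2$ and, when $k<n_c$,
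$$s_1>\frac{\delta_{PR}^2}{1-\delta_{PR}^2}.$$
This gives $\Delta>0$ for $k<n_c$. For $k=n_c$, we have $s_1=1$ and $\Delta>1/2$.

### 2.3. Stability of $\Pi$ and two-grid convergence

**Theorem 6** (Stability). Under Assumption 3, $A_c$ is nonsingular. For $p\le1/2$, $q\ge\max\{1/2,1-\gamma\}$, and all $v$,
$$\|H^q(I-\Pi)v\|^2\le\frac{\big(1+\sigma_k^{2(\beta-p)}\widehat K_P\big)\big(1+\sigma_k^{2(\gamma+q-1)}\widehat K_R\big)}{\Delta^2}\,\|H^pv\|^2.\tag{1}$$
In particular,
$$\|\Pi\|_H^2\le\frac{(1+\sigma_k^{2\beta-1}\widehat K_P)(1+\sigma_k^{2\gamma-1}\widehat K_R)}{\Delta^2}\qquad\text{if }\gamma\ge1/2,\tag{2}$$
$$\|\Pi\|_{A^*A}^2\le\frac{K_P}{(1-\delta_P^2)(1-\delta_R^2)\Delta^2}\qquad\text{if }\beta\ge1.\tag{3}$$

*Proof.* Let $e$ and $v$ be any vectors with $e\perp_HY$ and $v-e\in X$. Lemma 4, applied to $He\perp Y$, gives
$$\|H^{1-\gamma}e_1\|\le\widehat K_R^{1/2}\|e_2\|_H.\tag{4}$$

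To bound $e_2$, let $u$ be $e_2$ minus its $H$-orthogonal projection onto $X_2$. Since $e_2\perp_HY_2$, Lemma 2(1) gives
$$\|u\|_H=\operatorname{dist}_H(e_2,X_2)\ge s_1\|e_2\|_H.$$
The vector $Hu$ lies in $\mathcal L^\perp$ and also in $X_2^\perp=X^\perp+\mathcal L$. Hence there is a vector $w\perp X$ with $w_2=Hu$. By Lemma 4,
$$\|H^{-\beta}w_1\|\le\widehat K_P^{1/2}\|u\|_H.$$
Because $\langle v-e,w\rangle=0$,
$$\|u\|_H^2=\langle e_2,w_2\rangle=\langle v_2,Hu\rangle+\langle v_1-e_1,w_1\rangle
\le\Big(\|v_2\|_H+\widehat K_P^{1/2}\|H^\beta(v_1-e_1)\|\Big)\|u\|_H.$$
By (4) and $\beta+\gamma>1$, we have $\widehat K_P^{1/2}\|H^\beta e_1\|\le\delta_{PR}^2\|e_2\|_H$. Moving this term to the left yields
$$\Delta\|e_2\|_H\le\|v_2\|_H+\widehat K_P^{1/2}\|H^\beta v_1\|.\tag{5}$$

For $v=0$, (4) and (5) force $e=0$. Thus $X\cap Y^{\perp_H}=\{0\}$, and $A_c$ is nonsingular.

Now take $e=(I-\Pi)v$. By (4) and the conditions on $q$,
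$$\|H^qe\|^2=\|H^qe_1\|^2+\|H^qe_2\|^2\le\big(1+\sigma_k^{2(\gamma+q-1)}\widehat K_R\big)\|e_2\|_H^2.$$
The right side of (5) is at most $\|H^pv_2\|+\sigma_k^{\beta-p}\widehat K_P^{1/2}\|H^pv_1\|$, so the Cauchy–Schwarz inequality gives (1).

By Lemma 2(1), it suffices to prove (2) and (3) for $I-\Pi$. For (2), take $p=q=1/2$. For (3), take $p=0$ and $q=1$. The two factors in (1) then equal $(1-\delta_P^2)^{-1}$ and $(1-\delta_R^2)^{-1}$. Since $I-\Pi$ vanishes on $X$, we may replace $\|v\|^2$ by $\operatorname{dist}(v,X)^2\le K_P\|Hv\|^2$. ∎

Whenever $\Pi$ exists and $X$ satisfies FAP$(\beta,1)$ with constant $K$, Lemma 2(1) and $(I-\Pi)X=\{0\}$ also give
$$\|(I-\Pi)v\|_H\le\|\Pi\|_H\operatorname{dist}_H(v,X)\le\|\Pi\|_HK^{1/2}\|H^\beta v\|.\tag{6}$$
Richardson relaxation on the normal equations has error operator $G=I-A^*A=I-H^2$. As in [2, 5], (6) gives
$$\|(I-\Pi)G^\nu\|_H^2\le K\|\Pi\|_H^2\max_{0\le\sigma\le1}\sigma^{2\beta-1}(1-\sigma^2)^{2\nu}.$$
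For $\beta>1/2$, the two-grid method therefore converges once $\nu$ is large enough.

## 3. Multilevel convergence

Consider a hierarchy $A_1=A$, $A_{\ell+1}=R_\ell^*A_\ell P_\ell$ with $L$ levels. The transfer operators are scaled so that $\|A_\ell\|=1$, and $H_\ell=(A_\ell^*A_\ell)^{1/2}$. On a fixed level we omit $\ell$ and use the subscript $c$ for level $\ell+1$.

### 3.1. Equivalence of inner products

The coarse iteration contracts in the $H_c$-norm, but its result is measured in the $H$-norm after interpolation. We need constants $c_0,c_1>0$ such that
$$c_0\|Py\|_H^2\le\|y\|_{H_c}^2\le c_1\|Py\|_H^2\qquad\text{for all }y.\tag{7}$$

**Lemma 7** (Equivalence of inner products). Suppose that $A_c$ is nonsingular and that $X$ satisfies FAP$(\beta,1)$ with $\beta\ge1$ and constant $K$. Put $M=\|\Pi\|_{A^*A}$. Then $M\le K^{1/2}\|\Pi\|_H$, and
$$c_0\|P^*HPy\|\le\|A_cy\|\le c_1\|P^*HPy\|,\qquad
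c_0=\frac{\sigma_{\min}(R)}{M\|P\|},\quad c_1=\frac{K^{1/2}\|R\|}{\sigma_{\min}(P)}.\tag{8}$$
Moreover, (7) holds with the same constants.

*Proof.* By (6), $\|A(I-\Pi)v\|\le\|\Pi\|_HK^{1/2}\|Av\|$. Lemma 2(1) gives the bound on $M$.

Given $y$, choose $v$ with $Av=R(R^*R)^{-1}A_cy$. Then $\Pi v=Py$, so
$$\|HPy\|=\|A\Pi v\|\le M\|Av\|\le\frac{M}{\sigma_{\min}(R)}\|A_cy\|.\tag{9}$$
Since $\|P^*HPy\|\le\|P\|\,\|HPy\|$, this proves the lower bound in (8).

Now apply (9) with $Q^*P$ in place of $R$. For that restriction, the coarse matrix is $P^*HP$ and the projection is $H$-orthogonal, so its constant $M$ is at most $K^{1/2}$. Hence
$$\|HPy\|\le\frac{K^{1/2}}{\sigma_{\min}(P)}\|P^*HPy\|.$$
Since $\|A_cy\|\le\|R\|\,\|HPy\|$, this proves the upper bound.

Finally, $\|A_cy\|=\|H_cy\|$, so Lemma 2(2) turns (8) into (7). ∎

### 3.2. Convergence of the W-cycle

The W-cycle of [5] solves exactly on level $L$. On every other level it relaxes $\nu$ times, then applies two cycles to the coarse residual equation, starting from zero. Its error operators satisfy
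$$\mathcal E_L=0,\qquad \mathcal E=\big(I-\Pi+P\mathcal E_c^2A_c^{-1}R^*A\big)G^\nu.$$

**Theorem 8** (W-cycle convergence). Let $\beta\ge1$. Suppose that on every level $\ell<L$:

- $X$ satisfies FAP$(\beta,1)$ with constant $K$;
- $A_c$ is nonsingular and $\|\Pi\|_H^2\le C_\Pi$;
- (7) holds with $c_1/c_0\le\kappa$.

If
$$\nu\ge\frac{2\beta-1}{4}\Big(4\kappa KC_\Pi(2C_\Pi-1)\Big)^{2/(2\beta-1)},\tag{10}$$
then on every level
$$\|\mathcal E_\ell\|_{H_\ell}^2\le\rho:=\frac1{4\kappa C_\Pi}<1.\tag{11}$$

*Proof.* We have $\rho<1$ because $\kappa,C_\Pi\ge1$. The bound holds on level $L$. Assume that $\|\mathcal E_c\|_{H_c}^2\le\rho$. Given $e$, put
$$g=G^\nu e,\qquad y=A_c^{-1}R^*Ag,\qquad z=(I-\Pi)g,\qquad x=P\mathcal E_c^2y,$$
so that $\mathcal Ee=z+x$. Since $Py=\Pi g$, (7) gives
$$\|x\|_H^2\le\frac{\rho^2}{c_0}\|y\|_{H_c}^2\le\kappa\rho^2\|\Pi g\|_H^2\le\frac\rho4\|g\|_H^2.$$

Let $d=\operatorname{dist}_H(g,X)$. Then $\|z\|_H^2\le C_\Pi d^2$ by (6), and $\|z-x\|_H\ge d$ because $z-x\in g+X$. The parallelogram law gives
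$$\|\mathcal Ee\|_H^2\le(2C_\Pi-1)d^2+2\|x\|_H^2\le\rho\Big(D\|H^\beta g\|^2+\tfrac12\|g\|_H^2\Big),$$
where $D=4\kappa KC_\Pi(2C_\Pi-1)$.

Set $m=2\beta-1\ge1$. Expanding $e$ in eigenvectors of $H$, it remains to show that
$$\big(D\sigma^m+\tfrac12\big)(1-\sigma^2)^{2\nu}\le1\qquad\text{for }0\le\sigma\le1.$$
Put $t=D^{1/m}\sigma$ and $a=\exp(t^2/2)$. By (10),
$$(1-\sigma^2)^{2\nu}\le\exp(-2\nu\sigma^2)\le a^{-m}.$$
Also $a\ge1+t^2/2\ge\max\{1,\,t+\tfrac12\}$, so
$$D\sigma^m+\tfrac12=t^m+\tfrac12\le a^{m-1}\big(t+\tfrac12\big)\le a^m.$$
This completes the induction. ∎

The theorem of [5] now follows. Write $\operatorname{cond}(P)=\|P\|/\sigma_{\min}(P)$, and likewise for $R$.

**Corollary 9.** Suppose that Assumption 3 holds on every level $\ell<L$ with a common $\beta\ge1$. This is the case under the hypotheses of the W-cycle theorem of [5]. Then every coarse matrix is nonsingular, and Theorem 8 applies with
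$$K=\max_\ell K_P,\qquad C_\Pi=\max_\ell\|\Pi\|_H^2,\qquad
\kappa=\max_\ell\frac{K_P\operatorname{cond}(P)\operatorname{cond}(R)}{\Delta\sqrt{(1-\delta_P^2)(1-\delta_R^2)}}.$$
If $\gamma\ge1/2$, then $C_\Pi$ is bounded by the maximum over levels of the right side of (2).

*Proof.* Combine Theorem 6 with Lemma 7, using (3) to bound $M$. ∎

Any other valid constants may be used in Theorem 8. These include a smaller FAP$(\beta,1)$ constant and the constants $c_0,c_1,C_\Pi$ of [5]. For $\gamma\ge1/2$, the count $\nu$ and the factor $\rho$ are independent of $n$ and $L$ whenever the hypotheses hold uniformly. For $\gamma<1/2$, the equivalence constants remain uniform, but $C_\Pi$ stays a parameter of the result, as it does in [5].

**Remark 10.** Condition (10) is the relaxation count of [5]. Bound (11) is their $\rho\le1/(2C_\mu)$, with $C_\mu=2(c_1/c_0)C_\Pi$ as defined in the derivation in [5, Section 3.2]. The theorem printed after that derivation has an extra factor $K_P$ in $C_\mu$. This appears to be a misprint, and Example 11 shows that the resulting bound is false for the count (10). The smaller bound $1/(4\kappa KC_\Pi)$ does hold if $K$ is replaced by $K^2$ in (10). To see this, take $K\ge1$ and apply Theorem 8 with $\kappa K$ in place of $\kappa$.

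## 4. Examples

The examples below concern the statement of the theorem and are not used in its proof. Take $L=2$, $k=1$, and
$$A=\begin{bmatrix}\sigma&0&0\\0&1&0\\0&0&1\end{bmatrix},\qquad
P=\begin{bmatrix}1&0\\t&0\\0&1\end{bmatrix},\qquad
R=\begin{bmatrix}1&0\\r&0\\0&1\end{bmatrix},$$
with small $\sigma>0$ and small $t,r\ge0$. Then $H=A$, $A_c=\operatorname{diag}(\sigma+rt,1)$, and $s_1=1$. Since $X^\perp$ is spanned by $(-t,1,0)^T$, the Cauchy–Schwarz inequality shows that $K_P=1+t^2\sigma^{-2\beta}$ is a valid constant. Similarly, $K_R=1+r^2\sigma^{-2\gamma}$ is valid.

**Example 11** (The extra factor). Let $\beta=\gamma=1$, let $K\ge4$ be an integer, and let $\nu=4K^2$. Choose
$$\sigma=\frac1{4K},\qquad r=t=\sigma\sqrt{K-1}.$$
Then $K_P=K_R=K$, $\delta_P^2=\delta_R^2\le1/16$, and $\delta_{PR}^2=\sigma\widehat K_P\le4/15$. All hypotheses of [5] hold. Since $R=P$ and $A$ is HPD, $c_0=c_1=C_\Pi=1$, and (10) holds with equality. Testing with the first coordinate vector gives
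$$\|\mathcal E_1\|_H^2\ge(1-\sigma^2)^{2\nu}\frac{t^2}{\sigma+t^2}\ge\frac12\cdot\frac45(K-1)\sigma=\frac{K-1}{10K}>\frac1{4K}.$$
Thus the extra factor in Remark 10 cannot be kept, while (11) is attained here up to an absolute constant.

**Example 12** (The condition $\gamma\ge1/2$). Let $\beta=1$, $0<\gamma<1/2$, $t=0$, and $r=\sigma^\gamma$. Then $K_P=1$ and $K_R=2$, and $\delta_P,\delta_R,\delta_{PR}\to0$ as $\sigma\to0$. However, $\Pi(0,1,0)^T=(\sigma^{\gamma-1},0,0)^T$, so
$$\|\Pi\|_H\ge\sigma^{\gamma-1/2}\to\infty.$$
The restriction $\gamma\ge1/2$, present both in (2) and in [5, Theorem 12], therefore cannot be dropped.

## 5. Discussion

Lemma 4 and the test vector $w$ in Theorem 6 replace the basis construction and the block-matrix lemma of [5]. Because no basis is changed, no lower bound on $\sigma_{k+1}$ is needed. The additional hypothesis $\sigma_k^{2\beta-1}\widehat K_P<1$ in their equivalence lemma is also unnecessary.

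The stability constant is no worse. For $k<n_c$, the bound [5, (18)] is (2) with $\Delta^2$ replaced by a number $\eta_0$. That number is the smallest squared singular value of
$$N=\begin{bmatrix}1-\delta_{PR}^2&-b\\-c&s_1\end{bmatrix},\qquad bc=\delta_{PR}^2.$$
Under their hypotheses,
$$\sqrt{\eta_0}=\frac{\det N}{\|N\|}\le s_1-\frac{\delta_{PR}^2}{1-\delta_{PR}^2}\le\Delta.$$

The proof also shows that the angle condition and the approximation property of $R$ serve only to make $\Pi$ well defined and bounded. Lemma 7 always permits
$$\kappa=K\,C_\Pi^{1/2}\max_\ell\operatorname{cond}(P)\operatorname{cond}(R).$$
Consequently, the two-grid hypotheses of [2], namely FAP$(1,1)$ for $P$ and stability of $\Pi$, already imply uniform W-cycle convergence. It suffices that they hold uniformly over the levels, that the transfer operators are uniformly well conditioned, and that $\nu$ satisfies (10).
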